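\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\Logic}{\textbf{CMATEL(CD+LT)}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\fr}{\mathrm{top}}
\newcommand{\vp}{\varphi}

\begin{document}

\title{Exact cost of turning pseudo-models into models for coalitional
temporal-epistemic logic with perfect recall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decision procedures for logics with distributed knowledge usually build a
pseudo-model and then unravel it into an infinite model. We determine how many
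runs the passage from pseudo-models to models has to cost for the coalitional
temporal-epistemic logic \Logic\ over synchronous systems with perfect recall.
For a fixed number $k\ge2$ of agents, every formula satisfiable in such a
pseudo-model with $N$ runs is satisfiable in such a model with
$O(N^{\binom k2+1})$ runs, and some formulae require
$\Omega(N^{\binom k2+1})$ runs. The quadratic exponent is due to memory: if
perfect recall is dropped, or replaced by no learning, the exponent is $k$.
\end{abstract}

\section{Introduction}

Distributed knowledge of a coalition is interpreted by the intersection of the
relations of its members. As intersection is not modally definable,
completeness proofs and decision procedures first produce a
\emph{pseudo-model}, where the relation of a coalition is merely contained in
those of its members, and then convert it into a model \cite{FHV92,HM92}.
Goranko and Shkatov \cite{GS09} do so for \Logic, the logic of linear time with
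common and distributed knowledge for all coalitions. Their tableau yields a
pseudo-model, and their Lemma~3.9 unravels any synchronous pseudo-model into a
synchronous model. In general the result has infinitely many runs, even if the
pseudo-model has finitely many. The lemma is also not designed to respect the
conditions on memory in the classification of Halpern and Vardi \cite{HV89},
namely perfect recall and no learning.

In this paper, we find out how far that lemma can be improved. We show that the
conversion can keep the number of runs finite while preserving perfect recall,
and we determine its cost up to a constant factor. For synchronous systems with
a fixed number $k\ge2$ of agents, a formula that has a pseudo-model with $N$
runs and perfect recall needs, in the worst case,
\[
  \Theta\bigl(N^{\binom k2+1}\bigr)
\]
runs in a model with perfect recall (Theorem~\ref{thm:main}). Thus the cost is
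of order $N^4$ for three agents and $N^7$ for four. The upper bound does not
depend on how often the agents learn something. The lower bound holds for all
synchronous models of the formula with perfect recall, however they are
obtained. We also show that the worst-case number of local states of an agent at
one moment is $\Theta(N^k)$ (Theorem~\ref{thm:local}).

For comparison, the cost is $\Theta(N^k)$ runs if perfect recall is dropped or
replaced by no learning. So the two conditions, although they are mirror images
in time, have different costs when $k\ge3$. The difference disappears once the
language has the operator ``previous''. These are results on the size of models
only: with perfect recall and common knowledge, satisfiability is highly
undecidable \cite{HV89}.

The closest earlier work concerns structures without time. Goubault et al.\
\cite{GKLR23} study pseudo-models in their own right and convert them by
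unraveling. Finite models for a logic containing distributed knowledge were
obtained by Koudijs \cite{Kou21}, and finite bisimilar coverings by B\'ar\'any,
Gottlob and Otto \cite{BGO14} and by Canavoi and Otto \cite{CO19}. At a single
moment, the conversion is a form of \emph{weakly private secret sharing}, where
an unauthorized coalition must be unable to rule out any secret. This notion was
studied by Beimel and Franklin \cite{BF07}, and Beimel, Ishai, Kushilevitz and
Li \cite{BIKL25} showed that shares of size linear in the number of parties
always suffice. Our upper bounds are in the spirit of these schemes and use the
bounded time-stamps of Israeli and Li \cite{IL93}. We claim no novelty for the
case of a single moment, which serves here as a baseline. Our lower bound
overloads a few agents by a long sequence of demands, an idea that goes back to
Csirmaz \cite{Csi97}. His entropy argument is not available, since models carry
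no probabilities, and we count directly. We know of no earlier upper or lower
bound for the conversion under perfect recall.

\section{The logic CMATEL(CD+LT)}

\subsection{Syntax}

We fix a set $\Sigma$ of $k\ge2$ agents. A \emph{coalition} is a non-empty
subset of $\Sigma$. As in \cite{GS09}, formulae are given by
\[
 \vp ::= p \mid \neg\vp \mid \vp\wedge\vp \mid \nx\vp \mid \vp\until\vp
 \mid \D_A\vp \mid \C_A\vp ,
\]
where $p$ is an atom and $A$ is a coalition. The other Boolean connectives and
$\Box$ (``always'') are abbreviations. Throughout, $\kappa=\binom k2+1$.

\subsection{Semantics}

\begin{definition}
A \emph{temporal-epistemic pseudo-model} (pseudo-TEM) consists of
\begin{enumerate}
\item a non-empty set $W$ of \emph{runs}, the elements of $W\times\nat$ being
called \emph{points};
\item an equivalence relation $R_A$ on points for each coalition $A$, such that
$R_A\subseteq R_B$ whenever $B\subseteq A$;
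\item a labeling $L$ of points with sets of atoms.
\end{enumerate}
It is a \emph{temporal-epistemic model} (TEM) if
$R_A=\bigcap_{a\in A}R_{\{a\}}$ for all $A$.
\end{definition}

In \cite{GS09} a run is a sequence of states. States have no bearing on truth,
so we suppress them; the points themselves can serve as states.

Atoms are evaluated by $L$, and $\nx$ and $\until$ are evaluated along the
current run, as in LTL. The formula $\D_A\vp$ holds at a point if $\vp$ holds
throughout its $R_A$-class. The formula $\C_A\vp$ holds at a point if $\vp$
holds at all points reachable from it by finitely many steps along the relations
$R_{\{a\}}$, $a\in A$. A formula is \emph{satisfiable} in a structure if it
holds at some point.

\begin{definition}
A pseudo-TEM is \emph{synchronous} if related points have the same time. We then
write $w\sim^n_A w'$ for $(w,n)\,R_A\,(w',n)$, and $[w]^n_A$ for the
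$\sim^n_A$-class of $w$. A synchronous pseudo-TEM has \emph{perfect recall} if
${\sim^{n+1}_A}\subseteq{\sim^n_A}$ for all $A$ and $n$. It has \emph{no
learning} if ${\sim^n_A}\subseteq{\sim^{n+1}_A}$ for all $A$ and $n$.
\end{definition}

In a TEM, each condition holds for all coalitions as soon as it holds for single
agents. So these are the usual notions for synchronous systems \cite{HMV04}. The
classes $[w]^n_a$ are the \emph{local states} of agent $a$ at time $n$.

\begin{definition}
Let $f^{\rm pr}_k(N)$ be the least $M$ with the following property: every
formula satisfiable in a synchronous pseudo-TEM with perfect recall and at most
$N$ runs is satisfiable in a synchronous TEM with perfect recall and at most $M$
runs. The numbers $f^{\rm nl}_k(N)$, $f^{\rm pr,nl}_k(N)$ and $f_k(N)$ are
defined likewise for no learning, for both conditions, and for neither.
\end{definition}

\section{Coverings}

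Both bounds rest on the following form of bisimulation. The two lemmas of this
section use standard arguments.

\begin{definition}
Let $\M'$ and $\M$ be synchronous pseudo-TEMs with sets of runs $V$ and $W$. A
map $\pi:V\to W$ is \emph{exact at} a point $(v,n)$ if, for every coalition $A$:
\begin{description}
\item[(F)] $v\sim^n_A v'$ implies $\pi(v)\sim^n_A\pi(v')$;
\item[(B)] if $\pi(v)\sim^n_A w'$, then $w'=\pi(v')$ for some $v'\sim^n_A v$.
\end{description}
It is a \emph{covering} if it is surjective and exact at every point.
\end{definition}

\begin{lemma}\label{lem:truth}
Let $P$ be a set of points of $\M'$ closed under temporal successors and under
all epistemic relations. Suppose that, for all $(v,n)\in P$, the map $\pi$ is
exact at $(v,n)$ and the points $(v,n)$ and $(\pi(v),n)$ have the same label.
Then these two points satisfy the same formulae, for all $(v,n)\in P$.
\end{lemma}

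\begin{proof}
We use induction on formulae. The temporal cases hold because $P$ contains the
future of each of its points. The case of $\D_A$ follows from (F) and (B). For
$\C_A$, apply (F) and (B) to each step of a path.
\end{proof}

Conversely, a formula can force exactness up to a given time. Let $\M$ be a
synchronous pseudo-TEM with a finite set $W$ of runs. Take an atom $p_w$ for
each $w\in W$, and let $L(w,n)=\{p_w\}$. For $T\in\nat$ put
\begin{align*}
 \chi_{w,n} &= p_w\wedge\bigwedge_{u\ne w}\neg p_u\wedge
 \bigwedge_A\Bigl(\D_A\bigvee_{u\sim^n_A w}p_u\;\wedge
 \bigwedge_{u\sim^n_A w}\neg\D_A\neg p_u\Bigr),\\
 \theta(\M,T) &= \C_\Sigma\bigvee_{w\in W}\ \bigwedge_{n=0}^{T}\nx^n\chi_{w,n}.
\end{align*}
Clearly, $\theta(\M,T)$ holds in $\M$ at time $0$.

\begin{lemma}\label{lem:char}
Let $\theta(\M,T)$ be satisfiable in a synchronous TEM with perfect recall. By
deleting some runs and some initial moments from that TEM, one obtains a
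synchronous TEM with perfect recall, with a set of runs $V$, and a map
$\pi:V\to W$ that is exact at all points $(v,n)$ with $n\le T$.
\end{lemma}

\begin{proof}
Let the formula hold at $(v_0,n_0)$. Delete the moments before $n_0$, so that
$n_0$ becomes $0$. Let $V$ be the set of runs reachable from $v_0$ along the
relations $\sim^0_a$. By perfect recall, $V$ is closed under all the relations
$\sim^n_A$, so deleting the other runs does not affect truth on $V$.

For $v\in V$, let $\pi(v)$ be a run $w$ whose disjunct holds at $(v,0)$. For
$n\le T$, the formula $\chi_{\pi(v),n}$ holds at $(v,n)$. In particular,
$p_{\pi(v)}$ is the only atom $p_u$ true there. Hence the two epistemic
conjuncts of $\chi_{\pi(v),n}$ for $A$ state (F) and (B).
\end{proof}

\section{Upper bound}\label{sec:upper}

\subsection{Overview of the construction}

A run of the new model contains a \emph{true run} $w$ of the pseudo-model and a
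time-stamp for each agent. For each coalition $B$ that it belongs to, an agent
holds a \emph{guess} at $w$. At time $n$ it sees only the $\sim^n_B$-class of
that guess, so it inherits perfect recall from the pseudo-model. The guess of
the member of $B$ with the freshest stamp is always correct. This gives (F). To
obtain (B), we give fresher stamps to all agents outside the coalition in
question.

Independent guesses would make the exponent of $N$ exponential in $k$. However,
a guess of agent $a$ goes out of date only when another agent overtakes $a$.
Thus $a$ needs to store only one old run for each agent fresher than itself,
which makes $\binom k2$ old runs in all.

\subsection{Time-stamps}

We recall the time-stamps of \cite{IL93}. For distinct words
$x,y\in\mathbb Z_3^d$, write $x\succ y$ if, at the first position where they
differ, the digit of $x$ is that of $y$ plus $1$ modulo $3$. We define
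\emph{good} subsets of $\mathbb Z_3^d$ by recursion. For $d=0$, both subsets are
good. For $d>0$, a set $X$ is good if $|X|\le d+1$, its words begin with at most
two different digits, and each set $X_i=\{y: iy\in X\}$ is good.

By induction on $d$, singletons and subsets of good sets are good, and $\succ$
linearly orders every good set.

A \emph{stamping} is an injective map $\ell:\Sigma\to\mathbb Z_3^{k-1}$ with a
good range. Agent $b$ is \emph{fresher} than $a$ if $\ell_b\succ\ell_a$. The
freshest member of a coalition $A$ is denoted $\fr_\ell(A)$. It is determined by
the stamps of the members of $A$ alone. There are at most $3^{k(k-1)}$
stampings.

\begin{lemma}\label{lem:stamp}
Stampings exist. For every stamping $\ell$ and every coalition $A$, some
stamping $\ell'$ agrees with $\ell$ on $A$ and makes each agent outside $A$
fresher than each agent in $A$.
\end{lemma}

\begin{proof}
We can assign stamps one agent at a time, given the following claim: if
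$X\subseteq\mathbb Z_3^d$ is good and $|X|\le d$, then there is $x\notin X$ such
that $X\cup\{x\}$ is good and $x\succ y$ for all $y\in X$.

If $X$ is empty, any word will do; this covers $d=0$. If all words of $X$ begin
with the same digit $i$, take $x=(i+1)0\cdots0$. Otherwise they begin with two
digits, which can be written as $i$ and $i+1$. Then $|X_{i+1}|\le d-1$, so the
inductive hypothesis gives a word $x'$ for $X_{i+1}$. Take $x=(i+1)x'$.
\end{proof}

\subsection{Records}

Let $\M$ be a synchronous pseudo-TEM with a set $W$ of $N$ runs.

\begin{definition}
A \emph{record} is a tuple $v=(w,\ell,(\lambda_a)_{a\in\Sigma})$, where $w\in W$,
$\ell$ is a stamping, and $\lambda_a$ is a list of pairs
$(b,u)\in\Sigma\times W$. Each agent fresher than $a$ occurs in $\lambda_a$
exactly once, and no other agent occurs in it.

For $a\in B$, the \emph{guess} $g_v(a,B)$ is the run in the first pair of
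$\lambda_a$ whose agent belongs to $B$. If there is no such pair,
$g_v(a,B)=w$.
\end{definition}

We define a structure $\M'$ whose runs are the records. Put $\pi(v)=w$, label
$(v,n)$ with $L(w,n)$, and let
\[
 s^n_a(v)=\Bigl(\ell_a,\ \bigl([g_v(a,B)]^n_B\bigr)_{B\ni a}\Bigr).
\]
Let $v\sim^n_A v'$ iff $s^n_a(v)=s^n_a(v')$ for all $a\in A$. By its definition,
$\M'$ is a synchronous TEM.

\begin{lemma}\label{lem:cover}
The map $\pi$ is a covering. If $\M$ has perfect recall, or no learning, then so
does $\M'$.
\end{lemma}

\begin{proof}
Surjectivity is clear. Let $v=(w,\ell,(\lambda_a)_a)$.

(F) Let $a=\fr_\ell(A)$. No member of $A$ occurs in $\lambda_a$, so
$g_v(a,A)=w$. The values $s^n_b(v)$, $b\in A$, determine $a$, and hence they
determine $[w]^n_A$.

(B) Let $w'\sim^n_A w$. We build a record $v'=(w',\ell',(\lambda'_a)_a)$, with
$\ell'$ given by Lemma~\ref{lem:stamp}. For $a\notin A$, take any list
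$\lambda'_a$ that the definition of a record allows. For $a\in A$, the agents
fresher than $a$ under $\ell'$ are those occurring in $\lambda_a$ together with
those outside $A$. We obtain $\lambda'_a$ by appending to $\lambda_a$ a pair
$(b,w)$ for each $b\notin A$ that does not yet occur in it.

Let $a\in A$ and $B\ni a$. There are three cases.
\begin{enumerate}
\item Some member of $B$ occurs in $\lambda_a$. Then $g_{v'}(a,B)=g_v(a,B)$.
\item No member of $B$ occurs in $\lambda_a$, and $B\not\subseteq A$. Then some
member of $B$ has been appended, and both guesses equal $w$.
\item No member of $B$ occurs in $\lambda_a$, and $B\subseteq A$. Then the
guesses are $w$ and $w'$. They are $\sim^n_B$-related, since
${\sim^n_A}\subseteq{\sim^n_B}$.
\end{enumerate}
As $\ell'_a=\ell_a$, we get $s^n_a(v')=s^n_a(v)$. Hence $v'\sim^n_A v$.

Finally, stamps and guesses do not depend on time. If $\M$ has perfect recall,
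then $[u]^{n+1}_B$ determines $[u]^n_B$, so $s^{n+1}_a(v)$ determines
$s^n_a(v)$. The case of no learning is symmetric.
\end{proof}

\begin{theorem}\label{thm:upper}
Every synchronous pseudo-TEM $\M$ with $N$ runs is covered by a synchronous TEM
that satisfies the same formulae at corresponding points and has at most
\[
 3^{k(k-1)}\Bigl(\prod_{j=0}^{k-1}j!\Bigr)N^{\kappa}=2^{O(k^2\log k)}N^\kappa
\]
runs. This TEM has perfect recall if $\M$ does, and no learning if $\M$ does.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:truth} and~\ref{lem:cover}, it remains to count records. Fix
$w$ and $\ell$. For each $j=0,\dots,k-1$, exactly one agent has $j$ fresher
agents, and there are $j!\,N^j$ choices for its list.
\end{proof}

\begin{example}
Let $\Sigma=\{a,b,c\}$. Start with a record whose true run is $w_0$ and whose
freshest agent is $a$, so that $\lambda_a$ is empty. Apply (B) to $\{a,b\}$ with
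target $w_1$. Then $c$ overtakes $a$, and $\lambda_a$ becomes $(c,w_0)$. Next
apply (B) to $\{a\}$ with target $w_2$. Then $b$ also overtakes $a$, and
$\lambda_a$ becomes $(c,w_0),(b,w_1)$. Agent $a$ now guesses $w_0$ for $\Sigma$
and $\{a,c\}$, $w_1$ for $\{a,b\}$, and $w_2$ for $\{a\}$. The second freshest
agent stores one further run, so the record mentions $\kappa=4$ runs.
\end{example}

\section{Lower bound}\label{sec:lower}

\subsection{Overview of the argument}

We now show that an accumulation like the one in the example cannot be avoided.
In our pseudo-models, each run but one contains a single event: at some moment,
some coalition $C$ learns a secret with $m$ possible values. A coalition that
does not contain $C$ cannot tell that anything has happened.

In a model, the event must multiply the number of joint local states of $C$ by
$m$. So, of any two members of $C$, one has to carry at least half of the
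information that the two hold beyond the other members. We drop the second one
from $C$. The remaining agents consider it possible that nothing has happened,
so another event can follow. By perfect recall, they cannot discard what they
have already stored. Nesting this step forces the agents to store
$k-1,k-2,\dots,0$ secrets' worth of information, and a last event adds one more.

\subsection{The hard pseudo-models}

A \emph{schedule} is a non-empty sequence $\mathbf m=(m_1,\dots,m_T)$ of
positive integers. Its \emph{weight} is $m_1+\dots+m_T$.

\begin{definition}
The runs of $\mathcal H(\mathbf m)$ are $\bot$ and all triples $(C,t,i)$, where
$C$ is a coalition, $1\le t\le T$ and $1\le i\le m_t$. The run $(C,t,i)$ is
\emph{disclosed} to $A\subseteq\Sigma$ at time $n$ if $C\subseteq A$ and
$t\le n$. The run $\bot$ is never disclosed. We put $w\sim^n_A w'$ iff $w=w'$ or
neither run is disclosed to $A$ at time $n$. The label of $(w,n)$ is $\{p_w\}$.
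\end{definition}

The set of disclosed runs grows with $A$ and with $n$. Hence
$\mathcal H(\mathbf m)$ is a synchronous pseudo-TEM with perfect recall. Its
number of runs is at most $2^k$ times the weight of $\mathbf m$.

Consider any synchronous TEM with perfect recall in which
$\theta(\mathcal H(\mathbf m),T)$ is satisfiable, and let $V$ and $\pi$ be given
by Lemma~\ref{lem:char}. All runs of $\mathcal H(\mathbf m)$ are related at time
$0$, so $\pi$ is surjective by (B). Below, all times are at most $T$, and all
counts lie in $\nat\cup\{\infty\}$.

\subsection{Counting views}

\begin{definition}
Let $A\subseteq\Sigma$, possibly empty. The \emph{view} of $A$ at time $n$ in a
run $v\in V$ is the triple $x=(A,n,([v]^n_a)_{a\in A})$, and $v$ is a
\emph{witness} of $x$. The view is \emph{quiet} if it has a witness $v$ such
that $\pi(v)$ is not disclosed to $A$ at time $n$.

For $B\subseteq A$ and $n'\le n$, the \emph{restriction} of $x$ to $(B,n')$ is
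the view of $B$ at time $n'$ in any witness of $x$. A view \emph{extends} each
of its restrictions.
\end{definition}

By perfect recall, a restriction does not depend on the choice of the witness.

\begin{lemma}\label{lem:views}
Let $x$ be a quiet view of $A$ at time $n$.
\begin{enumerate}
\item For all $B\supseteq A$ and $n'\ge n$, some quiet view of $B$ at time $n'$
extends $x$.
\item If $A\ne\emptyset$ and $n<T$, then $x$ is extended by $m_{n+1}$ distinct
views of $A$ at time $n+1$ whose restrictions to $(B,n+1)$ are quiet for all
$B\subsetneq A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every run $w$ not disclosed to $A$ at time $n$ is the image of a witness of $x$.
This follows from (B) if $A\neq\emptyset$, and from the surjectivity of $\pi$
otherwise. For part 1, take a witness with image $\bot$.

For part 2, take witnesses $v_i$ with images $(A,n+1,i)$, for
$1\le i\le m_{n+1}$. These images are never disclosed to a proper subset of $A$,
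so the restrictions in question are quiet. Suppose that $v_i$ and $v_j$ give $A$
the same view at time $n+1$. \emph{Since we are in a TEM}, it follows that
$v_i\sim^{n+1}_A v_j$. By (F), their images are $\sim^{n+1}_A$-related. Both
images are disclosed to $A$ at that time, so $i=j$.
\end{proof}

For $0\le j\le k-1$ and $s\le t$, let $e_j(s,t)$ be the minimum, over all quiet
views $x$ of $j$ agents at time $s$, of the number of quiet views of $j+1$
agents at time $t$ that extend $x$. The added agent may vary from one extension
to another. By Lemma~\ref{lem:views}(1), $e_j(s,t)\ge1$. The next inequality is
the main step.

\begin{lemma}\label{lem:square}
If $j\le k-2$ and $q\le s<t$, then
\[
 e_j(q,t)^2\ \ge\ e_j(q,s)\cdot e_{j+1}(s,t-1)\cdot m_t .
\]
\end{lemma}

\begin{proof}
Fix a quiet view $x$ of a set $F$ of $j$ agents at time $q$. Let $E$ be the set
of quiet views of $j+1$ agents at time $t$ that extend $x$. Consider the triples
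$(y,z,z')$ such that, for some distinct agents $a,b\notin F$:
\begin{enumerate}
\item $y$ is a quiet view of $F\cup\{a\}$ at time $s$ that extends $x$;
\item $z$ is a quiet view of $F\cup\{a,b\}$ at time $t-1$ that extends $y$;
\item $z'$ is one of the $m_t$ extensions of $z$ given by
Lemma~\ref{lem:views}(2).
\end{enumerate}
There are at least $e_j(q,s)\,e_{j+1}(s,t-1)\,m_t$ such triples.

Send each triple to the ordered pair of restrictions of $z'$ to
$(F\cup\{a\},t)$ and to $(F\cup\{b\},t)$. Both restrictions are quiet and extend
$x$, so the pair lies in $E\times E$. The pair determines $a$, $b$ and $z'$.
These in turn determine $y$ and $z$, which are restrictions of $z'$. So the map
is injective, and $|E|^2$ is at least the number of triples.
\end{proof}

\subsection{The choice of schedule}

Each application of Lemma~\ref{lem:square} takes a square root, so early events
have little influence on the final count. We can therefore let the $m_t$ grow
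geometrically, and this is why we lose only a constant factor.

For $d,h\in\nat$, define a sequence $\sigma_d(h)$ as follows. It is empty if
$d=0$ or $h\le1$. Otherwise it is the concatenation
\[
 \sigma_d(h)\;=\;\sigma_d(h-1),\ \ \sigma_{d-1}(h-2),\ \ 2^{h-2}.
\]
By induction on $h$, the entries of $\sigma_d(h)$ sum to at most
$2^{h-1}+2^{h-2}+2^{h-2}=2^h$. Put $\gamma_d=3d(d+1)/2$, so that
$\gamma_d=\gamma_{d-1}+3d$.

\begin{lemma}\label{lem:block}
If $d\le k-1$ and $(m_{q+1},\dots,m_t)=\sigma_d(h)$, then
$e_{k-1-d}(q,t)\ge2^{dh-\gamma_d}$.
\end{lemma}

\begin{proof}
We use induction on $h$, for all $d$ at once. If $d=0$ or $h\le1$, then
$dh-\gamma_d\le0$ and the claim is trivial. Otherwise, let $s$ be the time at
which the initial block $\sigma_d(h-1)$ ends. Then
$(m_{s+1},\dots,m_{t-1})=\sigma_{d-1}(h-2)$ and $m_t=2^{h-2}$. By
Lemma~\ref{lem:square} and the inductive hypothesis,
\begin{align*}
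 2\log_2 e_{k-1-d}(q,t)
 &\ge \bigl(d(h-1)-\gamma_d\bigr)+\bigl((d-1)(h-2)-\gamma_{d-1}\bigr)+(h-2)\\
 &=2dh-3d-\gamma_d-\gamma_{d-1}\;=\;2(dh-\gamma_d).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:lower}
For every $h\in\nat$, some formula is satisfiable in a synchronous pseudo-TEM
with perfect recall and at most $k2^{k+h}$ runs, while every synchronous TEM
with perfect recall in which it is satisfiable has at least
\[
 \frac{2^{\kappa h}}{k!\;2^{(k^3-k)/2}}
\]
runs.
\end{lemma}

\begin{proof}
Take $\theta(\mathcal H(\mathbf m),T)$ for the schedule
\[
 \mathbf m=\sigma_{k-1}(h),\ \sigma_{k-2}(h),\ \dots,\ \sigma_0(h),\ 2^h .
\]
Its weight is at most $k2^h$, as $\sigma_0(h)$ is empty. Let $t_0=0$, and let
$t_j$ be the time at which the $j$th block ends. Thus $t_k=T-1$.

Consider the chains $x_0,\dots,x_k$ in which $x_j$ is a quiet view of $j$ agents
at time $t_j$ and each view extends the preceding one. By Lemma~\ref{lem:block},
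their number is at least
\[
 \prod_{j=0}^{k-1}e_j(t_j,t_{j+1})\ \ge\ \prod_{d=0}^{k-1}2^{dh-\gamma_d}
 \ =\ 2^{\binom k2h-(k^3-k)/2}.
\]
A chain is determined by $x_k$ and the order in which the agents were added. So
each quiet view of $\Sigma$ at time $T-1$ ends at most $k!$ chains. By
Lemma~\ref{lem:views}(2), each such view has $2^h$ extensions to time $T$.
Extensions of distinct views are distinct, and distinct views of $\Sigma$ at
time $T$ have distinct witnesses. The bound on $|V|$ follows.
\end{proof}

\begin{theorem}\label{thm:main}
For all $k\ge2$ and $N\ge1$,
\[
 2^{-O(k^3)}\,N^{\binom k2+1}\ \le\ f^{\rm pr}_k(N)\ \le\
 2^{O(k^2\log k)}\,N^{\binom k2+1},
\]
where the implied constants are absolute.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. If $N\ge k2^k$, apply
Lemma~\ref{lem:lower} to the largest $h$ with $k2^{k+h}\le N$. Then
$2^h>N/(k2^{k+1})$, and $(k2^{k+1})^\kappa=2^{O(k^3)}$. If $N<k2^k$, then
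$N^\kappa=2^{O(k^3)}$ and the lower bound is trivial.
\end{proof}

For fixed $k$, the hard formulae have length polynomial in $N$. They use no
$\until$ and only one operator of common knowledge. The same argument settles
the number of local states.

\begin{theorem}\label{thm:local}
Fix $k\ge2$. In the TEM of Theorem~\ref{thm:upper}, each agent has $O(N^k)$
local states at each time. Conversely, for every $N$ some formula is satisfiable
in a synchronous pseudo-TEM with perfect recall and at most $N$ runs, while in
each of its synchronous TEMs with perfect recall some agent has $\Omega(N^k)$
local states at some time.
\end{theorem}

\begin{proof}
The value $s^n_a(v)$ is determined by $\ell_a$, $\lambda_a$ and $w$, which
together mention at most $k$ runs. This gives the first claim.

For the second, use the schedule $\sigma_{k-1}(h),2^h$, where $h$ is the largest
number with $2^{k+h+1}\le N$; smaller $N$ are absorbed in the constant. By
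Lemma~\ref{lem:block}, there are at least $2^{(k-1)h-\gamma_{k-1}}$ quiet views
of single agents at time $T-1$. By Lemma~\ref{lem:views}(2), each has $2^h$
extensions to time $T$. So some agent has at least $2^{kh-\gamma_{k-1}}/k$ local
states at time $T$.
\end{proof}

\section{Other classes of systems}

We now show that the quadratic exponent is specific to perfect recall with
learning. Let
\[
 \psi_N=\C_\Sigma\Bigl(\bigvee_{i\le N}\bigl(p_i\wedge
 \bigwedge_{j\ne i}\neg p_j\bigr)\wedge
 \bigwedge_{i\le N}(p_i\to\D_\Sigma p_i)\wedge
 \bigwedge_{a\in\Sigma,\ i\le N}\neg\D_{\Sigma\setminus\{a\}}\neg p_i\Bigr),
\]
where $i$ and $j$ range over $1,\dots,N$.

\begin{lemma}\label{lem:lines}
If $\psi_N$ holds at a point of a TEM, synchronous or not, then at least $N^k$
points are reachable from that point along the epistemic relations.
\end{lemma}

\begin{proof}
Assign to each reachable point the $k$-tuple of its $R_{\{a\}}$-classes, and let
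$X$ be the set of these tuples. Reachable points with the same tuple satisfy the
same $p_i$. So, for each tuple in $X$ and each coordinate, $X$ contains at least
$N$ tuples that agree with it outside that coordinate. Hence the first
coordinate takes at least $N$ values, and fixing it leaves a set of
$(k-1)$-tuples with the same property. By induction, $|X|\ge N^k$.
\end{proof}

\begin{theorem}\label{thm:other}
Each of $f_k(N)$, $f^{\rm nl}_k(N)$ and $f^{\rm pr,nl}_k(N)$ lies between $N^k$
and $3^{k(k-1)}N^k$.
\end{theorem}

\begin{proof}
Take $N$ runs, with $p_i$ true exactly on the $i$th. At all times, let
$\sim^n_\Sigma$ be the identity and let the other relations be universal. This
pseudo-TEM has perfect recall and no learning, and it satisfies $\psi_N$. In a
synchronous TEM, the points counted in Lemma~\ref{lem:lines} lie on distinct
runs. This proves the lower bounds.

For the upper bounds, let $\M$ be a synchronous pseudo-TEM with a set $W$ of at
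most $N$ runs. The new runs are the tuples $v=(\ell,(w_a)_{a\in\Sigma})$, where
$\ell$ is a stamping and $w_a\in W$. Put $\pi(v)=w_{\fr_\ell(\Sigma)}$, and copy
labels along $\pi$. Call $v$ \emph{valid at time $n$} if
$w_{\fr_\ell(B)}\sim^n_B\pi(v)$ for all coalitions $B$. A tuple whose entries
$w_a$ are all equal is always valid. In a tuple valid at time $n$, give agent
$a$ the local state $(\ell_a,[w_a]^n_\Sigma)$. As before, $\sim^n_A$ means that
all members of $A$ have the same local states in the two runs.

Among the tuples valid at time $n$, condition (F) holds, because the local
states of $A$ determine $\fr_\ell(A)$ and hence $[\pi(v)]^n_A$. For (B), let
$w'\sim^n_A\pi(v)$. If $A\ne\Sigma$, renew the stamps outside $A$ by
Lemma~\ref{lem:stamp}, and set $w_b=w'$ for all $b\notin A$. If $A=\Sigma$,
replace $w_{\fr_\ell(\Sigma)}$ by $w'$. In both cases the local states of $A$
are unchanged and the new tuple has image $w'$. It is also valid. Indeed, the
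freshest member of a coalition $B$ either holds $w'$, or $B\subseteq A$ and that
member holds its old run, which is $\sim^n_B$-related to $\pi(v)$ and so to
$w'$.

It remains to give local states to a tuple $v$ that is invalid at time $n$. For
$f_k$ and $f_k^{\rm pr,nl}$, use those of the tuple with the same stamping and
all entries equal to $\pi(v)$. Then $\pi$ is a covering and
Lemma~\ref{lem:truth} applies. If $\M$ has both perfect recall and no learning,
its relations do not depend on time, and neither do the new ones.

For $f^{\rm nl}_k$, give $v$ local states that it shares with no other run at
time $n$. As $\M$ has no learning, a valid tuple stays valid, and its local
states at time $n$ determine those at time $n+1$. So the new TEM has no
learning. Lemma~\ref{lem:truth} applies to the set of points $(v,n)$ with $v$
valid at time $n$, and every point of $\M$ is the image of such a point.
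\end{proof}

The last step of this proof uses the fact that formulae cannot inspect the past
of a run. The next theorem shows that this alone accounts for the difference
between perfect recall and no learning. Let $\ominus\vp$ hold at $(w,n)$ iff
$n>0$ and $\vp$ holds at $(w,n-1)$.

\begin{theorem}
For the language extended with $\ominus$, the bounds of Theorem~\ref{thm:main}
hold for both $f^{\rm pr}_k$ and $f^{\rm nl}_k$.
\end{theorem}

\begin{proof}
A covering that preserves labels also preserves formulae with $\ominus$, so
Theorem~\ref{thm:upper} gives both upper bounds. The lower bound for perfect
recall is inherited from the smaller language.

For no learning, reverse $\mathcal H(\mathbf m)$ by giving it, at time $n$, its
former relations at time $\max(T-n,0)$. The result has no learning. At time $T$,
it satisfies $\theta(\mathcal H(\mathbf m),T)$ with $\ominus$ in place of $\nx$.
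Suppose that this formula holds at time $n_0$ in a synchronous TEM with no
learning. Then $n_0\ge T$, and the relations become finer along the moments
$n_0,n_0-1,\dots,n_0-T$. The proofs of Lemma~\ref{lem:char} and of
Section~\ref{sec:lower} apply to these moments, renumbered as $0,1,\dots,T$.
\end{proof}

Without conditions on memory, synchrony does not affect satisfiability
\cite{GS09}. It is nevertheless essential for bounding the number of runs.

\begin{example}
Let $\vp_m=\psi_m\wedge\C_\Sigma\bigwedge_{i\le m}(p_i\to\nx\Box\neg p_i)$. Take
a single run on which $p_i$ is true exactly at time $i-1$. Let $R_\Sigma$ be the
identity. For $A\ne\Sigma$, let the first $m$ points form one $R_A$-class, and
let the other classes be singletons. This asynchronous pseudo-TEM satisfies
$\vp_m$ at time $0$.

If $\vp_m$ holds at a point of a TEM, then at least $m^k$ points are reachable
from it, by Lemma~\ref{lem:lines}. Each of them satisfies some $p_i$, and no two
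on the same run satisfy the same $p_i$. So the TEM has at least $m^{k-1}$ runs.
As $m$ is arbitrary, no finite bound holds for asynchronous pseudo-models, even
for those with one run.
\end{example}

\section{Concluding remarks}

For a fixed number of agents, we have determined up to a constant factor how
many runs are needed to replace a synchronous pseudo-model by a model, under
each combination of perfect recall and no learning. The unraveling in
\cite{GS09} can always be replaced by a construction that is polynomial in the
number of runs, when that number is finite. Under perfect recall, the degree of
the polynomial is exactly $\binom k2+1$.

Three questions remain open. Our constants, $2^{-O(k^3)}$ and
$2^{O(k^2\log k)}$, are far apart. Our hard pseudo-models use a number of
moments that grows with $N$, and we do not know the exponent when the agents
learn only a bounded number of times. Nor do we know the exponent when only some
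of the agents have perfect recall.

\end{document}
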